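# The Exact Threshold for Sampling Greedy Neural Net Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Greedy Bayes posterior of McDonald and Barron can be sampled in polynomial time. The neuron weight vector $w$ has dimension $d$ and a uniform prior on the unit $\ell_1$ ball. Let $\alpha$ be the scaling parameter, $r$ the vector of residuals and $\psi$ the activation, and put $\kappa=\max_{|u|\le1}|\psi'(u)|\sqrt{1-u^2}$.

If $\kappa\alpha\|r\|_1\le d$, the posterior can be sampled in polynomial time for every data matrix with entries in $[-1,1]$. This range includes posteriors whose auxiliary variable in the log-concave coupling is strongly bimodal. We use the coupling to dominate the posterior, outside a set of small probability, by a computable mixture of log-concave product densities.

For tanh, the squared ReLU and other common activations the condition is exact. If $d$ is replaced by $(1+\epsilon)d$ for any fixed $\epsilon>0$, then sampling and computing posterior means are both NP-hard.

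## I. Introduction

A Bayesian fit of a neural network averages over many weight vectors, and so avoids optimizing a multimodal surface. The price is that the average must be computed. For a log-concave posterior, Markov Chain Monte Carlo does this in polynomial time [3]. Neural net posteriors are generally not log concave, and one would like to know how much data they can absorb before they become intractable.

McDonald and Barron [1] study this question for Greedy Bayes, which adds one neuron at a time using a posterior built from the current $n$ residuals. They couple $w$ to an auxiliary variable $\xi$ so that $p(w|\xi)$ is log concave, and ask when $p(\xi)$ is log concave too. Under their explicit variance bound for a Gaussian prior, the posterior is itself log concave. We treat their other prior, the uniform distribution on the $\ell_1$ ball.

For this prior, with $|\psi''|\le c$, they announce log concavity when $d>20(\alpha cn\|r\|_\infty)^2$. Assuming a covariance conjecture, they obtain it when $d>\alpha cn\|r\|_\infty$. Their later paper [2] proves a quadratic condition of the first kind for the joint posterior of several neurons. Recent functional inequalities for wide networks [4] concern Gaussian priors and a different scaling.

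In this paper we show that the boundary of tractability is

$$
d=\kappa\,\alpha\|r\|_1,\qquad \kappa=\max_{|u|\le1}|\psi'(u)|\sqrt{1-u^2}. \tag{1}
$$

It is set by the slope of the activation, and the curvature $c$ affects only the running time. Both examples in [1], tanh and the squared ReLU, have $\kappa=1$. For the squared ReLU, $c=2$, so we cover twice the conjectured range. For tanh, $c\approx0.77$, so the conjectured range contains NP-hard instances. With $\alpha=n^{-1/2}$ and bounded residuals, the dimension needed falls from order $n$ under the quadratic condition to order $\sqrt n$.

Log concavity of $p(\xi)$ can fail well before (1), so a different argument is needed. The real obstacle is condensation, in which a few coordinates carry a fixed share of $\|w\|_1$. Up to (1), an elementary inequality rules this out, and a randomized iteration finds each relevant mode with inverse polynomial probability. Beyond (1), the condensed coordinates can encode a maximum clique.

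Several ingredients have precedents. Eldan and Gross [5] and Austin [6] approximate Gibbs measures on bounded product spaces by mixtures of product measures, in transport distance. The closest algorithmic work is that of Koehler, Lee and Risteski [7] on nearly low-rank Ising models. From it we take the idea of comparing a concave perturbation with a self-consistent linear tilt. Condensation on the simplex is studied in [8], [9], and the best known example of an exact computational transition is the hard-core model [10].

## II. Model Parameters and the Auxiliary Variable

Let $x_1,\dots,x_n\in[-1,1]^d$, $r\in\mathbb R^n$ and $\alpha>0$. Assume that on $[-1,1]$ the activation $\psi$ is nonconstant and has a $c$-Lipschitz derivative. Only these values matter, so we extend $\psi$ by its tangent lines outside $[-1,1]$. With $p_0$ uniform on $\{\|w\|_1\le1\}$, the Greedy Bayes posterior is

$$
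p(w)\propto\exp\Big(\alpha\sum_{i=1}^n r_i\psi(x_i\cdot w)\Big)p_0(w). \tag{2}
$$

Throughout, $C$ denotes a constant that depends only on $c/\kappa$ and may change from line to line. An *operation* is a real arithmetic step or comparison, an evaluation of $\exp$, $\log$, $\psi$ or $\psi'$, or a uniform or normal draw.

**Theorem 1.** *Let $0\le\epsilon\le1$ and $0<\delta\le\frac12$. Suppose $\kappa\alpha\|r\|_1\le(1+\epsilon)d$, and put $M=(2d/\delta)^Ce^{C\epsilon^2d}$.*

*a) There is a mixture $\bar q$ of at most $M$ log-concave product densities such that $p\le M\bar q$ outside a set of posterior probability at most $\delta$.*

*b) A draw within total variation distance $\delta$ of $p$ can be produced in at most $nM$ operations.*

The cost is thus a fixed polynomial in $n$, $d$ and $1/\delta$ on the whole range $\kappa\alpha\|r\|_1\le d$, endpoint included. It stays polynomial up to $d+O(\sqrt{d\log d})$.

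For the converse, call $\psi$ *standard* if it has two properties:

1. $\psi'(su)\ge s\psi'(u)\ge0$ for $0<s\le1$ and $|u|\le1$.
2. On some open interval with endpoint $0$, $\psi$ is $C^3$ and $\psi''$ has no zero.

The first holds if $\psi'\ge0$ and, on each side of $0$, $\psi'$ is concave or nonincreasing in $|u|$. So tanh, the logistic function, softplus and the squared ReLU are standard.

**Theorem 2.** *Fix a standard $\psi$ and $\epsilon>0$, and consider rational data with $\kappa\alpha\|r\|_1\le(1+\epsilon)d$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm does either of the following.*

*a) In polynomial time, return $\hat w$ that can be coupled with $w\sim p$ so that $\|\hat w-w\|_1\le1/d$ with probability at least $\frac12$.*

*b) Given $x\in[-1,1]^d$ and $\delta$, return $E_p[\psi(x\cdot w)]$ to within $\delta$ with probability at least $\frac23$, in time polynomial in the input length and $1/\delta$.*

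*Part a) holds even for $r_i=\pm1$, with either $\alpha=\frac12$ or $\alpha=n^{-1/2}$.*

From now on assume $\kappa\alpha\|r\|_1\le(1+\epsilon)d$ with $\epsilon\le1$. We rescale to $z=dw$, whose density is $p(z)=1_B(z)e^{F(z)}/\mathcal Z$, where

$$
B=\{\|z\|_1\le d\},\qquad F(z)=\alpha\sum_i r_i\psi(x_i\cdot z/d),\qquad \mathcal Z=\int_Be^F.
$$

Let $A$ be the matrix with rows $(2\alpha c|r_i|)^{1/2}x_i/d$, and set $\Gamma^2=4(1+c/\kappa)$. Each column of $A$ has Euclidean norm at most $\Gamma/\sqrt d$. Hence

$$
\|Av\|\le\Gamma d^{-1/2}\|v\|_1,\qquad \|A^Ty\|_\infty\le\Gamma d^{-1/2}\|y\|. \tag{3}
$$

Since $\psi'$ is $c$-Lipschitz,

$$
|F(z)-F(u)-\nabla F(u)\cdot(z-u)|\le\tfrac14\|A(z-u)\|^2, \tag{4}
$$

$$
\|\nabla F(z)-\nabla F(u)\|_\infty\le\Gamma d^{-1/2}\|A(z-u)\|. \tag{5}
$$

Also $|\psi'|\le\kappa+c$, so $\|\nabla F\|_\infty\le\Gamma^2$ everywhere. If $\rho=\|u\|_1/d<1$, then $|x_i\cdot u/d|\le\rho$, and the definition of $\kappa$ gives $\|\nabla F(u)\|_\infty\le(1+\epsilon)(1-\rho^2)^{-1/2}$. These two bounds imply

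$$
\|\nabla F(u)\|_\infty\le(1-\rho^2)^{-1/2}+\epsilon\Gamma^2. \tag{6}
$$

We use the auxiliary variable of [1], with $c$ doubled:

$$
\xi=Az+Z,\qquad Z\sim N(0,I_n)\text{ independent of }z.
$$

The reverse conditional is $p(z|\xi)\propto1_B(z)e^{G_\xi(z)}$, where $G_\xi(z)=F(z)-\frac12\|\xi-Az\|^2$. It is log concave, because (4) gives

$$
\tfrac14\|A(z-u)\|^2\le G_\xi(u)+\nabla G_\xi(u)\cdot(z-u)-G_\xi(z)\le\tfrac34\|A(z-u)\|^2. \tag{7}
$$

## III. The Structure of the Densities $p(z|\xi)$ and $p(\xi)$

### A. Log-Concave Product Densities

For $h\in\mathbb R^d$ and $\tau>\|h\|_\infty$, define

$$
q_{\tau,h}(z)=\prod_{j=1}^d\frac{\tau^2-h_j^2}{2\tau}\,e^{h_jz_j-\tau|z_j|}.
$$

Coordinate $j$ is the difference of independent exponential variables with rates $a_j^+=\tau-h_j$ and $a_j^-=\tau+h_j$. We write $a_k$ when ranging over all $2d$ rates. The mean, absolute mean and variance of $z_j$ are

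$$
m_j=\frac1{a_j^+}-\frac1{a_j^-},\qquad b_j=\frac{\tau^2+h_j^2}{\tau(\tau^2-h_j^2)},\qquad \sigma_j^2=\frac1{(a_j^+)^2}+\frac1{(a_j^-)^2}.
$$

Direct calculation gives

$$
b_j^2-m_j^2=\tau^{-2},\qquad \tau b_j-h_jm_j=1,\qquad \frac1{a_j^+}+\frac1{a_j^-}=b_j+\frac1\tau\le2b_j. \tag{8}
$$

Any values $|m_j|<b_j$ can be attained by a single coordinate, whose differential entropy is then

$$
1+\log\Big(b_j+\sqrt{b_j^2-m_j^2}\Big). \tag{9}
$$

Call $(\tau,h)$ *balanced* if $\sum_jb_j=d$. As $\tau$ increases from $\|h\|_\infty$, this sum decreases from $\infty$ to $0$ with negative derivative. So each $h$ has exactly one balancing $\tau$, which is continuous in $h$.

For a balanced pair, (8) gives $1\le\tau\le1+\|h\|_\infty$. Writing $H$ for entropy, we also have

$$
\log q_{\tau,h}(z)=-H(q_{\tau,h})+h\cdot(z-m)+\tau(d-\|z\|_1). \tag{10}
$$

Call a balanced pair *$\eta$-stationary* if $\|h-\nabla F(m)\|_\infty+\epsilon\Gamma^2\le\eta$. The next lemma rules out condensation. It is the only step in the proof of Theorem 1 that uses the exact value of $\kappa$.

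**Lemma 1.** *Every $\eta$-stationary pair satisfies*

$$
\sum_k\frac1{a_k(a_k+\eta)}\le56d,\qquad \sum_j\log\Big(1+\frac{\sigma_j^2}d\Big)\le56\big(1+\eta\sqrt d\big).
$$

*Proof.* Let $\rho=\|m\|_1/d<1$ and $\mu=d^{-1}\sum_{j:b_j\ge4}b_j\le1$. Put $\zeta_j=b_j+|m_j|$, whose average is $\bar\zeta=1+\rho\le2$. By (8), the average of $1/\zeta_j$ is $\tau^2(1-\rho)$. Therefore

$$
\tau^2(1-\rho^2)=1+\frac1d\sum_j\frac{(\zeta_j-\bar\zeta)^2}{\zeta_j\bar\zeta}\ge1+\frac\mu8.
$$

For the inequality, note that $b_j\ge4$ implies $\zeta_j\ge2\bar\zeta$, so the $j$th term is at least $\zeta_j/8\ge b_j/8$. By (6),

$$
\|h\|_\infty\le\eta+(1-\rho^2)^{-1/2}\le\eta+\frac\tau{\sqrt{1+\mu/8}}\le\eta+\tau\Big(1-\frac\mu{20}\Big).
$$

Since $\tau\ge1$, every rate satisfies $a_k+\eta\ge\mu/20$.

By (8), the coordinates with $b_j\ge4$, if there are any, contribute at most $(20/\mu)\cdot2\mu d=40d$ to the first sum. Each other coordinate contributes at most $(2b_j)^2\le16b_j$. This proves the first bound.

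For the second, $\log(1+x^2)\le\min(x^2,x)$ for $x\ge0$, so

$$
\sum_j\log\Big(1+\frac{\sigma_j^2}d\Big)\le\sum_k\min\Big(\frac1{a_k^2d},\frac1{a_k\sqrt d}\Big)\le\frac{1+\eta\sqrt d}{d}\sum_k\frac1{a_k(a_k+\eta)}.\qquad\blacksquare
$$

A balanced density obeys the $\ell_1$ constraint only on average. Log concavity shows that this costs little.

**Lemma 2.** *Let $q$ be any product density with finite entropy, mean $m$, finite variances $\sigma_j^2$ and $E_q\|z\|_1\le d$. Put $\Delta(q)=\log(2d)+\sum_j\log(1+\sigma_j^2/d)$. For every $g\in\mathbb R^d$,*

$$
\log\int_Be^{g\cdot(z-m)-\|A(z-m)\|^2}dz\ge H(q)-\|g\|_\infty-C\Delta(q).
$$

*Consequently,*

$$
\log\mathcal Z\ge F(m)+H(q)-C\Delta(q). \tag{11}
$$

*Proof.* Let $G$ be the exponent in the integrand, and let $\Omega(t)=\log\int_{\|z\|_1\le t}e^G$. This function is increasing. It is also concave, since marginals of log-concave functions are log concave [11].

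Draw $z\sim q$ and contract it toward its mean:

$$
z_j'=m_j+s_j(z_j-m_j),\qquad s_j=(1+\sigma_j^2/d)^{-1/2}.
$$

By convexity $E\|z'\|_1\le d$. Independence and the bound on the columns of $A$ give

$$
H(z')\ge H(q)-\tfrac12\Delta(q),\qquad EG(z')\ge-\Gamma^2\sum_j\frac{\sigma_j^2/d}{1+\sigma_j^2/d}\ge-\Gamma^2\Delta(q).
$$

The positive integer $N=\lceil\|z'\|_1\rceil$ has mean at most $d+1$, so its Shannon entropy is at most $1+\log(d+1)$. The Gibbs variational inequality gives $E[G(z')|N=t]+H(z'|N=t)\le\Omega(t)$. Averaging over $t$ and using Jensen's inequality,

$$
EG(z')+H(z')\le\Omega(d+1)+1+\log(d+1).
$$

On $\{\|z\|_1\le d+1\}$, (3) gives $\|\nabla G\|_\infty\le\|g\|_\infty+6\Gamma^2$. Scaling this set by $d/(d+1)$ moves each point at most $1$ in $\ell_1$ and has Jacobian at least $1/e$. Hence $\Omega(d+1)\le\Omega(d)+1+\|g\|_\infty+6\Gamma^2$, which proves the first claim.

For (11), take $g=\nabla F(m)$ and use (4). $\blacksquare$

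### B. The Reverse Conditional Density

Put $\Lambda=\log(2d/\delta)+\epsilon^2d$, so that $\Lambda>1$. We show that most of the posterior lies near the means of stationary pairs.

**Lemma 3.** *There is $C_0\ge1$, depending only on $c/\kappa$, for which the following holds with $\eta=C_0\sqrt{\Lambda/d}$. There is a set $\mathcal G\subset B$ of posterior probability at least $1-2\delta$ such that each $z\in\mathcal G$ has an $\eta$-stationary pair with $\|A(z-m)\|\le C\sqrt\Lambda$.*

*Proof.* Fix $\xi$. Map $u\in B$ to the mean of the balanced pair with $h=\nabla G_\xi(u)$. This is a continuous map of $B$ into itself. By Brouwer's theorem there is a balanced pair with

$$
h=\nabla G_\xi(m)=\nabla F(m)+A^T(\xi-Am).
$$

For two such pairs, (10) shows that the symmetrized relative entropy of their densities is $(h-h')\cdot(m-m')$. This is at most $0$ by concavity of $G_\xi$. So the pair is unique, and by compactness of $B$ it is continuous in $\xi$. Call its density $q_\xi$. The pair is $\eta_\xi$-stationary for

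$$
\eta_\xi=\|A^T(\xi-Am)\|_\infty+\epsilon\Gamma^2.
$$

Write $R=\|A(z-m)\|$. For $z\in B$, (7) and (10) give

$$
e^{G_\xi(z)-G_\xi(m)}\le e^{H(q_\xi)}q_\xi(z)e^{-R^2/4}.
$$

Since $\|h\|_\infty\le\Gamma^2+\eta_\xi$, (7) and Lemmas 1 and 2 give

$$
\log\int_Be^{G_\xi(z)-G_\xi(m)}dz\ge H(q_\xi)-D_\xi,\qquad D_\xi=C\big(\log(2d)+\eta_\xi\sqrt d\big).
$$

Dividing, $p(z|\xi)\le e^{D_\xi-R^2/4}q_\xi(z)$. Thus $Ee^{R^2/4-D_\xi}\le1$ under the joint law of $(z,\xi)$. By Markov's inequality, with probability at least $1-\delta$,

$$
R^2\le C\big(\Lambda+\eta_\xi\sqrt d\big). \tag{12}
$$

Each entry of $A^TZ$ is centered normal with variance at most $\Gamma^2/d$. So $\|A^TZ\|_\infty\le\Gamma\sqrt{2\Lambda/d}$ with probability at least $1-\delta$. Since $\xi-Am=Z+A(z-m)$, on this event (3) gives

$$
\eta_\xi\sqrt d\le\Gamma\sqrt{2\Lambda}+\Gamma R+\Gamma^2\sqrt\Lambda. \tag{13}
$$

Together, (12) and (13) give $R^2\le C(\Lambda+R)$. Hence $R\le C\sqrt\Lambda$ and $\eta_\xi\le C_0\sqrt{\Lambda/d}$. Take $\mathcal G$ to be the set of $z\in B$ given which (12) and (13) hold together with positive probability. $\blacksquare$

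### C. The Marginal Density

The range of Theorem 1 cannot be reached through log concavity of $p(\xi)$. Take the squared ReLU, $x_1=-x_2=(1,\dots,1)$ and $\alpha r_1=\alpha r_2=\theta d/2$, with $\frac12<\theta\le1$ fixed. Then $F=\theta dV^2/2$, where $V=\sum_jw_j$.

The function $\phi(v)=\theta v^2/2+\log(1+\sqrt{1-v^2})$ is even and has $\phi''(0)=\theta-\frac12>0$. So $\phi(v_1)>\log2$ for some $v_1\in(0,1)$. Using (9) and (11) with $m_j=v_1$ and $b_j=1$ gives $\log\mathcal Z\ge d(1+\phi(v_1))-o(d)$. Since $B$ has volume at most $(2e)^d$, there is $v_0>0$ for which $P(|V|\le v_0)$ is exponentially small.

Now $\xi_1/\sqrt d$ is a fixed multiple of $V$ plus vanishing noise, both here and in the scaling of [1]. Its law is symmetric and tight, and has vanishing mass near $0$. Marginals of log-concave laws are unimodal. So, for large $d$, $p(\xi)$ stays bounded away in total variation from every log-concave law.

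## IV. Sampling up to the Threshold

The sampler searches for stationary pairs by a fixed point iteration whose noise is halved at each step. Take $\eta$ from Lemma 3, so that $\eta\ge d^{-1/2}$, and set

$$
I=\lceil\log_2d\rceil,\qquad \varrho_i=224\,\Gamma^2\eta\,2^{I-i},\qquad s_i=\frac{\varrho_i\sqrt d}{48\Gamma^2}.
$$

For $y\in\mathbb R^{2d}$, indexed like the rates, let $(Jy)_j=y_j^+-y_j^-$. Quotients of vectors are taken entrywise, so that $m=J(1/a)$. One *run* consists of the following steps.

1. Draw $t$ uniformly from $[1,1+\Gamma^2+\eta]$ and set $u_0=0$.
2. For $i=0,\dots,I$, set $\tilde h=\nabla F(u_i)$ and $\tilde\tau=\max\{t+2\varrho_i,\|\tilde h\|_\infty+\eta\}$, and let $\tilde a$ be the rates of this pair. If $i<I$, draw a fresh $Y\sim N(0,s_i^2I_{2d})$ and set $u_{i+1}=J\big((1+Y)/\tilde a\big)$.
3. Return the last density $\tilde q=q_{\tilde\tau,\tilde h}$.

**Lemma 4.** *Fix an $\eta$-stationary pair, with rates $a$ and mean $m$. With probability at least $(2d)^{-C}$, a run ends with*

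$$
\|A(u_I-m)\|\le C\sqrt\Lambda,\qquad \eta\le\tilde a_k-a_k\le C\eta\quad\text{for all }k. \tag{14}
$$

*Proof.* Since $1\le\tau\le1+\Gamma^2+\eta$, we have $|t-\tau|\le\eta$ with probability at least $1/(1+\Gamma^2\sqrt d)$. Condition on such a $t$.

Write $|v|_A=\Gamma d^{-1/2}\|Av\|$. By (3), $|v|_A\le\Gamma^2\|v\|_1/d$. Call step $i$ *good* if $|u_i-m|_A\le\varrho_i$. Step $0$ is good because $\varrho_0\ge\Gamma^2$.

Suppose step $i$ is good. By (5), $\|\tilde h-h\|_\infty\le\varrho_i+\eta$. So the numbers $t+2\varrho_i\mp\tilde h_j-a_j^\pm$ lie in $[\varrho_i-2\eta,\,3\varrho_i+2\eta]$. It follows that $\tilde\tau=t+2\varrho_i$ and

$$
\eta\le\tilde a_k-a_k\le4\varrho_i.
$$

In particular, (14) holds if step $I$ is good. It remains to show that a good step is followed by another with conditional probability at least $e^{-C}$.

Put $m^\eta=J(1/(a+\eta))$. Lemma 1 gives $\|m-m^\eta\|_1\le56\eta d$, so $|m-m^\eta|_A\le\varrho_i/4$. Moreover

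$$
m^\eta=J\Big(\frac{1+y^*}{\tilde a}\Big),\qquad y_k^*=\frac{\tilde a_k-a_k-\eta}{a_k+\eta},
$$

and Lemma 1 gives $\|y^*\|^2\le16\varrho_i^2\cdot56d\le Cs_i^2$. Thus step $i+1$ is good whenever $Y-y^*$ lies in the symmetric set

$$
\mathcal K=\{y:|J(y/\tilde a)|_A\le\varrho_i/4\}.
$$

By Lemma 1 again,

$$
E|J(Y/\tilde a)|_A^2\le\frac{\Gamma^4s_i^2}{d^2}\sum_k\tilde a_k^{-2}\le\frac{56\varrho_i^2}{48^2}\le\frac{\varrho_i^2}{32},
$$

so $P(Y\in\mathcal K)\ge\frac12$. We now shift the Gaussian, as in the usual proof of the dual Sudakov inequality [12]. By the symmetry of $\mathcal K$,

$$
P(Y-y^*\in\mathcal K)=e^{-\|y^*\|^2/(2s_i^2)}E\big[1_{\mathcal K}(Y)\cosh(y^*\cdot Y/s_i^2)\big]\ge e^{-C}.
$$

Multiplying over the $I$ steps proves the lemma. $\blacksquare$

**Lemma 5.** *For each $z\in\mathcal G$, a run returns a density with $p(z)\le e^{C\Lambda}\tilde q(z)$ with probability at least $(2d)^{-C}$.*

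*Proof.* Let $q$ be the density of the pair that Lemma 3 assigns to $z$, and suppose (14) holds. Both $q$ and $\tilde q$ are images under $J$ of products of exponential laws. Data processing and Lemma 1 give

$$
D(q\|\tilde q)\le\sum_k\Big(\frac{\tilde a_k}{a_k}-1-\log\frac{\tilde a_k}{a_k}\Big)\le\sum_k\frac{(\tilde a_k-a_k)^2}{a_k\tilde a_k}\le C\eta^2d\le C\Lambda.
$$

Since $q$ is balanced and $z\in B$,

$$
\log\tilde q(z)=E_q\log\tilde q+\tilde h\cdot(z-m)+\tilde\tau(d-\|z\|_1)\ge-H(q)+\tilde h\cdot(z-m)-C\Lambda.
$$

Both $Az$ and $Am$ are within $C\sqrt\Lambda$ of $Au_I$. Applying (4) twice at $u_I$ gives $F(z)\le F(m)+\tilde h\cdot(z-m)+C\Lambda$. By (11) and Lemma 1, $\log\mathcal Z\ge F(m)+H(q)-C\Lambda$. Therefore

$$
\log p(z)\le-H(q)+\tilde h\cdot(z-m)+C\Lambda\le\log\tilde q(z)+C\Lambda.\qquad\blacksquare
$$

*Proof of Theorem 1.* Make $N_1=\lceil(2d)^C\log(1/\delta)\rceil$ independent runs, and let $\bar q$ be the average of the densities returned. Put $M_1=N_1e^{C\Lambda}$.

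By Lemma 5, each $z\in\mathcal G$ has $p(z)>M_1\bar q(z)$ with probability at most $\delta$. By Fubini's theorem, the expected posterior probability of $\{p>M_1\bar q\}$ is at most $3\delta$. This gives a) with $3\delta$ in place of $\delta$.

For b) we use importance resampling [13]. Draw $N_2=\lceil M_1/\delta\rceil$ independent points from $\bar q$. Return one of them with probability proportional to the computable weight $1_Be^F/\bar q$, or return $0$ if all weights vanish.

Given $\bar q$, the ratio $W=p/\bar q$ has mean $1$ under $\bar q$. By Jensen's inequality, the output density at $z$ is at least

$$
E\bigg[\frac{N_2\,p(z)}{W(z)+\sum_{i=2}^{N_2}W(z_i)}\bigg]\ge\frac{N_2\,p(z)}{W(z)+N_2}.
$$

This is at least $(1-\delta)p(z)$ wherever $W(z)\le M_1$. Averaging over $\bar q$, the total variation error is at most $4\delta$.

The cost is $O\big(N_1nd\log(2d)+N_2d(n+N_1)\big)\le ne^{C\Lambda}$. Replacing $\delta$ by $\delta/4$ and returning to $w=z/d$ completes the proof. $\blacksquare$

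**Remark 1.** Exact real arithmetic is inessential when $\psi$ and $\psi'$ are computable in polynomial time. All rates used lie between $d^{-1/2}$ and a polynomial in $d$ and $\Lambda$, so each update magnifies rounding errors only polynomially. The only discontinuous steps are the random choices of an index and the test $z\in B$, and $\|z\|_1$ has density at most $\tilde\tau$ under $\tilde q$. Polynomially many bits therefore give a sampler in the sense of Theorem 2a).

## V. Hardness Beyond the Threshold

Fix a standard $\psi$ and, without loss of generality, $0<\epsilon\le1$. In this section, implied constants depend only on $\psi$ and $\epsilon$. We first force some coordinates to condense, and then make the condensate find a clique.

### A. Forcing Condensation

**Lemma 6.** *There are rationals $\theta_+,\theta_->0$ with $\kappa(\theta_++\theta_-)<1+\epsilon$ for which the following holds. Define*

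$$
\mathcal E(U,S)=\theta_+\psi(U+S)-\theta_-\psi(U-S),\qquad \Phi_0=\max_{|u|\le1}\Big[\mathcal E(u,0)+\log\big(1+\sqrt{1-u^2}\big)\Big].
$$

*Then, for some $v$ and $b$ with $|v|<b<1$,*

$$
\Phi_1:=\mathcal E(v,1-b)+\log\big(b+\sqrt{b^2-v^2}\big)>\Phi_0.
$$

*Proof.* Let $v$ attain the maximum in (1). Then $|v|<1$ and $\psi'(v)>0$. Put

$$
f(u)=\frac1{\sqrt{1-u^2}\,(1+\sqrt{1-u^2})},\qquad \nu=\frac{vf(v)}{\psi'(v)}.
$$

Then $\kappa|\nu|=|v|/(1+\sqrt{1-v^2})<1$.

We claim that $v$ maximizes $\phi(u)=\nu\psi(u)+\log(1+\sqrt{1-u^2})$, whose derivative is $\nu\psi'(u)-uf(u)$. This is clear if $v=0$. If $v>0$, then $\phi'>0$ on $(-1,0)$. On $(0,1)$, the ratio $\psi'(u)/u$ is nonincreasing and $f$ is increasing, so $\phi'(u)/u$ decreases and vanishes at $v$. The case $v<0$ follows by applying this to $-\psi(-u)$.

Set $\theta=(1+\epsilon/2)/\kappa$ and $\theta_\pm=(\theta\pm\nu)/2>0$. Then $\mathcal E(u,0)=\nu\psi(u)$, so $\Phi_1=\Phi_0$ at $b=1$. The derivative of $\Phi_1$ with respect to $1-b$ there is

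$$
\theta\psi'(v)-\frac1{\sqrt{1-v^2}}=\frac{\epsilon/2}{\sqrt{1-v^2}}>0.
$$

Hence $\Phi_1>\Phi_0$ for $b$ slightly below $1$. The strict inequalities survive a small change making $\theta_\pm$ rational. $\blacksquare$

Given a graph, take two disjoint copies of it. Let the result have $N$ vertices, edge set $\mathsf E$ and clique number $\omega$. We may assume that $N$ is large. Let $d$ be $N^{14}$ times a fixed common denominator of $\theta_\pm$. Write

$$
w=(s,w'),\qquad s\in\mathbb R^N,\qquad S=\sum_js_j,\qquad U=\sum_jw_j'.
$$

Fix a rational $\gamma$ with $|\gamma|\le\frac12$ in the interval from the second property of a standard activation. Let $\sigma$ be the sign of $\psi''$ on that interval, and put $\lambda=N^{-3}$. We choose the data so that the exponent in (2) is $d\,\mathcal E(U,S)+T(s)$, where

$$
T(s)=\sigma N^{11}\sum_{\{j,l\}\in\mathsf E}\Big[\psi(\gamma S+\lambda s_j+\lambda s_l)-\psi(\gamma S+\lambda s_j)-\psi(\gamma S+\lambda s_l)+\psi(\gamma S)\Big].
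$$

Every term is an integer multiple of $\psi(x\cdot w)$ for a rational $x\in[-1,1]^d$. The total absolute weight $L=\alpha\|r\|_1$ is at most $d(\theta_++\theta_-)+2N^{13}$. So $\kappa L\le(1+\epsilon)d$ for large $N$, and $T=o(d)$ uniformly.

Repeating each row a number of times equal to twice its absolute weight gives $r_i=\pm1$ with $\alpha=\frac12$. Using $L$ times its absolute weight instead gives $n=L^2$ and $\alpha=n^{-1/2}$.

**Lemma 7.** *There is a constant $S_0>0$ such that $P(S\le S_0)\to0$ as $N\to\infty$, uniformly over graphs.*

*Proof.* Apply (11) to the following product density for $z$. The first $N$ coordinates are exponential with mean $d(1-b)/N$. The others are as in (9), with mean $v$ and absolute mean $b$. Then $E\|z\|_1\le d$ and $\Delta(q)=O(N\log d)$, so

$$
\log\mathcal Z\ge d(1+\Phi_1)-o(d).
$$

Next, for $0\le u<1$ we have

$$
\operatorname{vol}\{z\in B:U\ge u\}\le\big[e\big(1+\sqrt{1-u^2}\big)\big]^d. \tag{15}
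$$

To see this, choose scalars $\tau$ and $h\ge0$ giving mean $u$ and absolute mean $1$. Use them on the last $d-N$ coordinates, and use $(\tau,0)$ on the rest. By (8), each normalizing factor of this product density is at least $1/(1+\sqrt{1-u^2})$. On the set in (15), its exponent is at least $d(hu-\tau)=-d$. Since the density integrates to $1$, (15) follows. The same bound holds for $U\le-u$.

If $S\le S_0$, then $\mathcal E(U,S)\le\mathcal E(U,0)+O(S_0)$, because $\psi$ is nondecreasing and Lipschitz. Split the range of $U$ into $2d$ intervals of length $1/d$, and apply (15) at the endpoint of each that is nearer to $0$. This gives

$$
\log\int_{B\cap\{S\le S_0\}}e^F\le d\big(1+\Phi_0+O(S_0)\big)+o(d).
$$

Since $\Phi_1>\Phi_0$, any small enough $S_0$ works. $\blacksquare$

### B. Encoding a Clique

Let $Q(s)=\sum_{\{j,l\}\in\mathsf E}s_js_l$. The Motzkin–Straus theorem [14] states that the maximum of $Q$ over probability vectors is $Q^*=\frac12(1-1/\omega)$. It is attained by the uniform vector on a largest clique.

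Fix $w'$ and $S>S_0$. The conditional density of $s$ is proportional to $e^T$ on the convex set

$$
\mathcal D=\Big\{s:\sum_js_j=S,\ \|s\|_1\le1-\|w'\|_1\Big\}.
$$

Put $S_\pm=(1-\|w'\|_1\pm S)/2$ and $\chi=|\psi''(\gamma S)|$. For $S\in[S_0,1]$, $\chi$ lies between two positive constants. Let $s^+$ and $s^-$ be the positive and negative parts of $s$.

**Lemma 8.** *Uniformly in the graph, in $w'$ and in $S>S_0$, the average of $e^T$ over $\mathcal D$ equals*

$$
\exp\big(N^5\chi\,Q^*(S_+^2+S_-^2)+O(N^2)\big). \tag{16}
$$

*Moreover, with conditional probability $1-o(1)$,*

$$
Q\big(s^+/\|s^+\|_1\big)\ge Q^*-N^{-5/2}/S_0^2.
$$

*Proof.* Each bracket in $T$ equals

$$
\int_0^{\lambda s_j}\!\!\int_0^{\lambda s_l}\psi''(\gamma S+x+y)\,dy\,dx=\lambda^2s_js_l\big(\psi''(\gamma S)+O(\lambda)\big).
$$

Since $\sum_{\mathsf E}|s_js_l|\le1$, we obtain $T=N^5\chi Q+O(N^2)$ on $\mathcal D$.

For $s\in\mathcal D$ we have $\|s^\pm\|_1\le S_\pm$, and therefore

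$$
Q(s)\le Q(s^+)+Q(s^-)\le Q(s^+)+Q^*S_-^2\le Q^*(S_+^2+S_-^2). \tag{17}
$$

The last value is attained by spreading $S_+$ over a largest clique in one copy of the graph and $-S_-$ over a largest clique in the other.

Shrink $\mathcal D$ by the factor $N^{-3}$ about this maximizer. The resulting set has relative volume at least $N^{-3N}$. On it $Q$ is within $2N^{-3}$ of its maximum, because $Q$ is $1$-Lipschitz in $\ell_1$ on the unit ball. This proves (16).

By (16), the conditional probability that $Q$ falls more than $N^{-5/2}$ below its maximum is at most $\exp(-\chi N^{5/2}+O(N^2))$. Outside this event, (17) gives $Q(s^+)\ge Q^*S_+^2-N^{-5/2}$. The second claim follows from $S_0<\|s^+\|_1\le S_+$. $\blacksquare$

*Proof of Theorem 2.* Deciding whether $\omega\ge j$, for a given $2\le j\le N/2$, is NP-complete [15]. Distinct clique numbers give values of $Q^*$ at least $1/(2N^2)$ apart.

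a) Run the sampler, and let $\hat s$ be the first $N$ coordinates of its output. Accept if $\hat s^+\ne0$ and

$$
Q\big(\hat s^+/\|\hat s^+\|_1\big)>\tfrac12\Big(1-\frac1{j-1}\Big).
$$

If $\omega<j$, this never happens, by Motzkin–Straus. If $\omega\ge j$, it happens with probability at least $\frac12-o(1)$ by Lemmas 7 and 8, since an $\ell_1$ error of $1/d$ changes the left side by $O(1/d)$. Hence $\mathrm{NP}=\mathrm{RP}$.

b) Let $\Psi(t)=\log E_{p_0}e^{tF}$. Then $\Psi(0)=0$, and $\Psi'$ is nondecreasing and $O(d)$. Also $\Psi'(t)=\alpha\sum_ir_iE[\psi(x_i\cdot w)]$, where the means are under the posterior with scaling $t\alpha$. Compute these means to accuracy $1/d$ at $t=1/d,2/d,\dots,1$, taking medians of repeated calls. With high probability, the Riemann sum gives $\Psi(1)$ to within $O(1)$.

By Lemma 7 and (16), $\Psi(1)=\Xi(Q^*)+O(N^2)$, where

$$
\Xi(y)=\log E_{p_0}\Big[1_{\{S>S_0\}}\exp\big(d\,\mathcal E(U,S)+N^5\chi\,y\,(S_+^2+S_-^2)\big)\Big].
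$$

The function $\Xi$ depends on the graph only through $N$, and $\Xi'$ is at least a positive constant times $N^5$.

Now compute $\Psi(1)$ also for a reference graph with the same number of vertices and clique number $j-1$. The first value exceeds the second by at least a positive constant times $N^3$ if $\omega\ge j$, and by at most $O(N^2)$ otherwise. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ [16]. $\blacksquare$

## VI. Consequences for Greedy Bayes

The Greedy Bayes estimator of order $K$ in [1] uses $nK$ posteriors of the form (2). Let $y_i$ be the responses and let $a_0=\max_{|u|\le1}|\psi(u)|$. Each fit is a convex combination of $0$ and averages of neuron outputs, so every residual satisfies $|r_i|\le|y_i|+a_0$. This remains true when posterior means are replaced by sample averages. Hence, if

$$
d\ge\kappa\alpha\sum_{i=1}^n(|y_i|+a_0),
$$

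Theorem 1 samples every posterior in the recursion in polynomial time, whatever the value of $K$. Theorem 2b) shows that, for a single greedy step with arbitrary residuals, computing the mean by some other method cannot move the threshold (1) unless $\mathrm{NP}=\mathrm{RP}$.

## VII. Future Work

The exponent in Theorem 1 is very large, and the dependence on $1/\delta$ is polynomial rather than logarithmic. The theorem locates the boundary of tractability, and a practical sampler for the same range remains to be found. It is also open what the threshold is for activations that are not standard, and whether the polynomial range extends beyond $d+O(\sqrt{d\log d})$.

## References

[1] C. McDonald and A. R. Barron, "Log-concave coupling for sampling neural net posteriors," arXiv:2407.18802, 2024.

[2] C. McDonald and A. R. Barron, "Rapid Bayesian computation and estimation for neural networks via log-concave coupling," *Math. Stat. Learn.*; arXiv:2411.17667.

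[3] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.

[4] N. Tiwary, M. Jhajharia and A. Banerjee, "Width improves posterior sampling in Bayesian neural networks," arXiv:2611.38578, 2026.

[5] R. Eldan and R. Gross, "Decomposition of mean-field Gibbs distributions into product measures," *Electron. J. Probab.*, vol. 23, 2018.

[6] T. Austin, "The structure of low-complexity Gibbs measures on product spaces," *Ann. Probab.*, vol. 47, 2019.

[7] F. Koehler, H. Lee and A. Risteski, "Sampling approximately low-rank Ising models: MCMC meets variational methods," *Proc. COLT*, 2022.

[8] S. Chatterjee, "A note about the uniform distribution on the intersection of a simplex and a sphere," arXiv:1011.4043.

[9] J. Szavits-Nossan, M. R. Evans and S. N. Majumdar, "Condensation transition in joint large deviations of linear statistics," arXiv:1406.3573.

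[10] A. Sly, "Computational transition at the uniqueness threshold," *Proc. FOCS*, 2010.

[11] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991, ch. 3.

[13] D. B. Rubin, "Using the SIR algorithm to simulate posterior distributions," in *Bayesian Statistics 3*, 1988.

[14] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[15] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

[16] K. Ko, "Some observations on the probabilistic algorithms and NP-hard problems," *Inform. Process. Lett.*, vol. 14, 1982.
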